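# The Global Minimum of the Mis-classification Cost with Many Gaussian Features: Sharp Asymptotics and a Polynomial-Time Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the empirical mis-classification cost over linear rules is NP-hard, and the gap between the minimized cost and the true optimal cost is usually known only through bounds. We study both issues for $n$ i.i.d. records with $\ell$ Gaussian features, where $\ell\to\infty$, $n/\ell\to\infty$, and the two error costs are fixed. Suppose the risk is smooth and the best linear rule satisfies a quadratic margin condition. Then, to leading order, the global minimizer undercuts that rule's training cost by $3\Gamma(\ell/n)^{2/3}$ and exceeds its true cost by $\Gamma(\ell/n)^{2/3}$, with $\Gamma$ in closed form. If the risk is also a monotone function of one linear score, a polynomial-time two-step algorithm comes within $\epsilon(\ell/n)^{2/3}$ of the global minimum, for any fixed $\epsilon>0$, with probability tending to one. The same method shows that the largest deviation of a Gaussian empirical measure over half-spaces is asymptotically $(1.0906\ldots)\sqrt{\ell/n}$.

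**Keywords:** Cost Sensitive Learning, Maximum Score, Cube Root Asymptotics, Non-convex Optimization, Spherical Spin Glasses.

## 1 Introduction

A hospital that targets preventive care at admission pays one price for a missed infection and a much smaller price for a needless intervention. Sanabria and Yao 2019 propose to minimize the resulting cost directly on past records. Their algorithm solves a convex surrogate problem, and then descends on a smoothed version of the cost.

They close with two questions. Can an efficient algorithm get past the many local optima and reach the global one? And how large is the gap between the minimized training cost and the true optimal cost? We answer both, to leading order, for Gaussian models with many features.

### 1.1 The Size of the Gap

With equal costs, the minimizer is the maximum score estimator of Manski 1975. For fixed $\ell$, Kim and Pollard 1990 show that it converges at rate $n^{-1/3}$, with a limit defined implicitly by a Gaussian process. That limit is well understood in one dimension (e.g. Janson 2013). For growing $\ell$, rates are known up to constants and logarithmic factors (Massart and Nédélec 2006, Mukherjee et al. 2021).

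A rate does not tell a practitioner how much of an apparent saving is real. That requires the constant, and we know of no earlier result that gives it in growing dimension.

### 1.2 The Cost of Computing

On arbitrary data in fixed dimension, accuracy $\epsilon$ can be reached in time about $\epsilon^{-\ell}$ (Matheny and Phillips 2021). Munteanu et al. 2026 show that this exponent is optimal under the affine degeneracy conjecture.

Faster agnostic learners exist for Gaussian and log-concave features (e.g. Tikhonov and Vasilyan 2026, Diakonikolas et al. 2026). They aim at the population cost. As we shall see, even the exact population optimum misses the training minimum by order $(\ell/n)^{2/3}$.

Our tools come from spin glasses. Subag 2021 showed that certain Gaussian fields on the sphere can be maximized efficiently. El Alaoui et al. 2021 and Sellke 2024 gave first-order methods, building on Bolthausen 2014. Our descent and its two-phase schedule adapt these ideas. Reducing a problem with many constraints to a spin glass follows the example of Dembo et al. 2017.

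When $n/\ell$ is fixed, Bickel et al. 2018 study the unusual projections of a Gaussian sample, and Montanari and Zhou 2024 describe projections that such methods can find. The favorable structure that we use, full replica symmetry breaking, was predicted for related models by Györgyi and Reimann 1997 and Fyodorov and Sommers 2007.

### 1.3 Paper Outline and Contributions

Section 2 sets out the assumptions. Section 3 presents the algorithm and bounds the cost it reaches. Section 4 computes the global minimum and finds the same value. The results are collected in Theorems 1 and 2 at the end of that section. Theorem 1, on the gap, allows a misspecified linear model. Theorem 2, on the algorithm, requires a single-index risk or uninformative features. Section 5 evaluates the constants in an example, and Section 6 concludes.

## 2 The Mis-classification Problem

Let $Y\in\{0,1\}$ indicate infection. Let $X\in\mathbb R^\ell$ be a non-degenerate Gaussian vector with unknown mean and covariance. A *rule* is a function $\phi(x)=\mathbf 1\{\beta_0+\beta\cdot x>0\}$. A false alarm costs $K_0>0$ and a missed infection costs $K_1>0$. With $a:=K_0(1-Y)-K_1Y$, the true and training costs are

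$$\mathcal C(\phi)=\mathsf E[K_1Y+a\phi(X)],\qquad \hat{\mathcal C}_n(\phi)=\frac1n\sum_{i=1}^n[K_1y_i+a_i\phi(x_i)].$$

Let $\phi_n^*$ be any minimizer of $\hat{\mathcal C}_n$, and put $\Delta(\phi,\phi'):=\mathsf P(\phi(X)\ne\phi'(X))$.

Throughout, $K_0,K_1$ are fixed, $\ell\to\infty$ and $n/\ell\to\infty$. Write $\lambda:=(\ell/n)^{1/3}$, so that

$$\sqrt{\ell\cdot n\lambda}=n\lambda^2,\qquad \ell=n\lambda^3,\qquad \sqrt{n\lambda}=o(n\lambda^2).$$

The standard normal distribution function and density are $F$ and $f$, and $f_t$ is the $N(0,t)$ density. Positive constants $c,C$ do not depend on $n$ or $\ell$.

We consider three cases.

**(R) Regular.** In suitable affine coordinates, $X=(Z,U)$ is standard normal, $Z$ is a scalar, and the best rule is $\phi^*=\mathbf 1\{Z>z^*\}$. The risk $\eta(z,u):=\mathsf P(Y=1\mid Z=z,U=u)$ has first and second $z$-derivatives bounded by $C$. Every rule satisfies

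$$\mathcal C(\phi)-\mathcal C(\phi^*)\ge c\,\Delta(\phi,\phi^*)^2. \tag{1}$$

The numbers $z^*$ and $\gamma:=\mathsf E\,\partial_z\eta(z^*,U)>0$ do not depend on $n$.

**(S) Single-index.** In such coordinates, the risk is a fixed non-decreasing function $\eta(Z)$ with two bounded derivatives. It crosses $K_0/(K_0+K_1)$ at $z^*$ with slope $\gamma>0$.

**(U) Uninformative.** $Y$ is independent of $X$, and $\mathsf Ea=0$. Every rule then has the same true cost $\bar K:=K_1\mathsf EY$, and $\mathsf Ea^2=K_0K_1$.

Case (S) includes the logistic and probit models. It is a special case of (R), because $|\mathsf E[a\mid X]|\ge c\min\{|Z-z^*|,1\}$ implies (1).

In case (R), define

$$v:=K_0K_1f(z^*),\qquad H:=(K_0+K_1)\gamma f(z^*),\qquad \Gamma:=\frac34\Big(\frac{v^2}{2\pi H}\Big)^{1/3},\qquad \tau_*:=\sqrt{2\Gamma/H}. \tag{2}$$

A rule with a positive coefficient on $Z$ has the form $\phi_\theta=\mathbf 1\{Z>z^*+\theta\cdot\tilde U\}$, where $\tilde U:=(1,U)$ and $\theta\in\mathbb R^\ell$. Integrating over $Z$ gives

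$$\Delta(\phi_\theta,\phi_{\theta'})\le|\theta-\theta'|,\qquad \Delta(\phi_\theta,\phi^*)\ge c\min\{|\theta|,1\}. \tag{3}$$

Any other rule is non-increasing in $Z$, so it has $\Delta(\phi,\phi^*)\ge F(-|z^*|)$.

Next, evaluate the following two bounded functions at $z=z^*$:

$$h(u):=-\partial_z\big(\mathsf E[a\mid z,u]f(z)\big),\qquad w(u):=\mathsf E[a^2\mid z,u]f(z).$$

With $\mathbf H:=\mathsf E[h(U)\tilde U\tilde U^\top]$, Taylor expansion in $z$ yields

$$\mathcal C(\phi_\theta)-\mathcal C(\phi^*)=\tfrac12\theta^\top\mathbf H\theta+O(|\theta|^3), \tag{4}$$

$$\mathsf{Var}\big[a(\phi_\theta-\phi_{\theta'})(X)\big]=\mathsf E\big[w(U)\,|(\theta-\theta')\cdot\tilde U|\big]+O(|\theta|^2+|\theta'|^2). \tag{5}$$

The linear term in (4) vanishes because $\phi^*$ is optimal. In particular, $\mathsf P(Y=1\mid Z=z^*)=K_0/(K_0+K_1)$, which gives $\mathsf Eh=H$ and $\mathsf Ew=v$. By (1) and (3), $\mathbf H\succeq cI$.

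We also use the localized Vapnik-Chervonenkis inequality (see Boucheron et al. 2013, Chapter 13). Put $G(\phi):=\sum_{i\le n}(a_i\phi(x_i)-\mathsf E[a\phi(X)])$. For $0<t\le1/2$,

$$\mathsf E\sup_{\Delta(\phi,\phi')\le t}|G(\phi)-G(\phi')|\le C\Big(\sqrt{nt\ell\ln(1/t)}+\ell\ln(1/t)\Big). \tag{6}$$

## 3 Algorithms and Solutions

The algorithm sharpens the smoothed cost gradually, and takes one gradient step at each level of smoothing. We first choose the levels.

### 3.1 Choosing the Schedule

A *schedule* $\mathbf q$ is a sequence $0=q_0<q_1<\dots<q_K=1$. For a non-negative increasing function $\zeta$ on $[0,1)$, put

$$S_\zeta(\mathbf q):=\sum_{k=0}^{K-1}\sqrt{(q_{k+1}-q_k)\big(\zeta(q_k)-\zeta(q_{k-1})\big)},\qquad \zeta(q_{-1}):=0.$$

We shall need $\zeta=\xi'$, where $\xi$ is one of

$$\xi_0(q):=\frac{\arcsin q}{2\pi},\qquad \xi_1(q):=\frac{1-\sqrt{1-q}}{\sqrt\pi}.$$

Both are power series with non-negative coefficients. The equation $\xi'(q_*)=q_*\xi''(q_*)$ has the solution $q_*=1/\sqrt2$ for $\xi_0$, and $q_*=2/3$ for $\xi_1$. Define

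$$\mathcal E:=q_*\sqrt{\xi''(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq .$$

Integrating, with $q=\cos t$ in the first case, gives

$$\mathcal E_0=\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi}{2\sqrt2}+\frac{\ln(1+\sqrt2)}{\sqrt2}\Big)=1.0906\ldots,\qquad \mathcal E_1=\frac{3^{3/4}}{\pi^{1/4}}. \tag{7}$$

We claim that

$$\sup_{\mathbf q}S_{\xi'}(\mathbf q)\ge\mathcal E. \tag{8}$$

Begin with $q_{k+1}=\xi'(q_k)/\xi''(q_*)$ for $k<k_0$. The function $\xi'$ is increasing and strictly convex, and its tangent at $q_*$ passes through the origin. Hence these iterates increase to $q_*$. Their terms in $S_{\xi'}$ add up to $q_{k_0}\sqrt{\xi''(q_*)}$.

Continue to $1$ in equal steps of length $\delta$. By Cauchy-Schwarz, the terms with $k>k_0$ add up to at least $\int_{q_{k_0}}^{1-\delta}\sqrt{\xi''}$. Letting $\delta\to0$ and $k_0\to\infty$ proves (8).

For later use, differentiation shows that

$$\min_{\tau\ge0}\Big[\tfrac12H\tau^2-\mathcal E_1\sqrt{v\tau}\Big]=-3\Gamma. \tag{9}$$

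The unique minimizer is $\tau_*$, and $\tfrac12H\tau_*^2=\Gamma$.

### 3.2 A Two-Step Algorithm

Fix a schedule and an integer $J$.

- **Step 1.** Regress $y$ on $x$ by least squares, using the first $n':=\lceil n\sqrt\lambda\rceil$ records. Let $p(x)$ be the fitted score, standardized on those records.

- **Step 2.** Do the following for each threshold $\rho\in(\lambda/J)\mathbb Z\cap[-J,J]$ and each $\tau\in\{1/J,2/J,\dots,J\}$.

  Put $b_i:=(\rho-p(x_i))/(\lambda\tau)$. The *band* consists of the $m$ records with $i>n'$ and $|b_i|\le J$. Let $\mathcal V\subset\mathbb R^m$ be the space of affine functions of $x$, evaluated on the band. Start from the scores $s_0:=-b$. For $k=0,\dots,K-1$:

  1. Compute $w_k:=\big(-a_if_{1-q_k}(s_{k,i})\big)_i$. This is the negative gradient at $s_k$ of the smoothed cost $\sum_ia_iF(s_i/\sqrt{1-q_k})$.
  2. Project $w_k$ on $\mathcal V_k:=\mathcal V\cap\{\mathbf 1,b,u_1,\dots,u_k\}^\perp$. Rescale the projection to length $\sqrt m$, and call it $u_{k+1}$.
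  3. Set $s_{k+1}:=s_k+\sqrt{q_{k+1}-q_k}\,u_{k+1}$.

  The vector $s_K\in\mathcal V$ determines an affine score, and hence a rule. Discard the run if $\dim\mathcal V\le\ell$ or a projection vanishes.

- **Output** the rule with the least training cost among those found.

In case (U), skip Step 1 and make one run on all records with $b=0$.

For fixed $K$ and $J$, there are $O(1/\lambda)$ runs, and each record lies in $O(1)$ bands. The total is $O(n\ell^2+n^{4/3}\ell)$ operations, counting square roots and exponentials as single operations.

### 3.3 Step 2 with Uninformative Features

We first analyze one run under the following conditions.

- The pairs $(a_i,b_i)$, $i\le m$, are i.i.d. and uniformly bounded.
- Their law converges to one in which $a$ and $b$ are independent, $\mathsf Ea=0$ and $\mathsf Ea^2=K_0K_1$.
- Either the limit of $b$ is non-constant, or $b\equiv0$. In the latter case, omit $b$ from the lists of vectors below.
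- $\mathcal V$ is spanned by $\mathbf 1$, $b$ and the columns of an independent $m\times d$ standard Gaussian matrix, where $d\to\infty$ and $m/d\to\infty$.

Write $R=o_e(t)$ if, for every $\epsilon>0$, there is $c>0$ such that $\mathsf P(|R|>\epsilon t)\le e^{-cd}$ eventually. For vectors, $|\cdot|$ is Euclidean length.

Let $B$ be an independent Brownian motion. Put $\zeta(q):=K_0K_1\mathsf E[f_{1-q}(B(q)-b)^2]$, using the limiting law of $b$. The process $f_{1-q}(B(q)-b)$ is a martingale with non-degenerate increments, so $\zeta$ is positive and strictly increasing. We show that

$$\sum_{i\le m}a_i\mathbf 1\{s_{K,i}>0\}=m\,\mathsf E[a_1F(-b_1)]-\sqrt{dm}\,\big(S_\zeta(\mathbf q)+o_e(1)\big). \tag{10}$$

**The law of one step.** Let $M_k:=\{\mathbf 1,b,u_1,\dots,u_k,w_0,\dots,w_{k-1}\}^\perp$. Let $e_k$ be the unit vector along the projection of $w_k$ on $M_k$.

Given the pairs and the first $k$ steps, $\mathcal V_k$ is a uniformly distributed $(d-k)$-dimensional subspace of $M_k$. For $k=0$, this is the rotation invariance of the Gaussian matrix. For the inductive step, note that $\mathcal V_{k+1}=\mathcal V_k\cap w_k^\perp\subset M_{k+1}$. Its conditional law is invariant under the rotations of $M_k$ that fix $e_k$ and $u_{k+1}$.

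Let $\alpha_k$ be the length of the projection of $e_k$ on $\mathcal V_k$, and let $P_k$ project on $M_k\cap e_k^\perp$. The same invariance lets us write

$$u_{k+1}=\sqrt m\,\alpha_ke_k+\kappa_kP_kg_{k+1},\qquad \kappa_k:=\frac{\sqrt{m(1-\alpha_k^2)}}{|P_kg_{k+1}|}, \tag{11}$$

where $g_{k+1}\sim N(0,I_m)$ is independent of the past and of $\alpha_k$.

The kernel of $P_k$ has dimension at most $2K+1$. Chi-square tail bounds therefore give

$$m\alpha_k^2/d=1+o_e(1),\qquad g_{k+1}-P_kg_{k+1}=o_e(\sqrt d),\qquad \kappa_k=1+o_e(\sqrt{d/m}).$$

Thus $u_{k+1}=g_{k+1}+\sqrt d\,e_k+o_e(\sqrt d)$. With $B_k:=\sum_{j<k}\sqrt{q_{j+1}-q_j}\,g_{j+1}$, we obtain

$$s_k=B_k-b+\sqrt d\sum_{j<k}\sqrt{q_{j+1}-q_j}\,e_j+o_e(\sqrt d). \tag{12}$$

The scores are independent Brownian motions plus a small drift.

**The direction of the drift.** Put $\bar w_k:=(-a_if_{1-q_k}(B_{k,i}-b_i))_i$ and $\bar w_{-1}:=0$. Since $f_{1-q_k}$ is Lipschitz, (12) gives $w_k=\bar w_k+o_e(\sqrt m)$. Also $u_k=g_k+o_e(\sqrt m)$.

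The rows $(a_i,b_i,g_{1,i},\dots,g_{K,i})$ are i.i.d. By Bernstein's inequality and the martingale property,

$$\bar w_j\cdot\bar w_k/m=\zeta(q_{j\wedge k})+o_e(1).$$

The inner products of $\bar w_k$ with $\mathbf 1$, $b$ and each $g_j$ are $o_e(m)$, because the limiting $a$ is centered and independent of the rest. The Gram matrix of all these vectors, divided by $m$, has a non-singular limit. Gram-Schmidt orthogonalization is continuous at that limit, so

$$e_k=\frac{\bar w_k-\bar w_{k-1}}{\sqrt{m(\zeta(q_k)-\zeta(q_{k-1}))}}+o_e(1),$$

and hence

$$\bar w_{K-1}\cdot e_k=\sqrt{m(\zeta(q_k)-\zeta(q_{k-1}))}+o_e(\sqrt m). \tag{13}$$

**The last step.** Put $t:=\sqrt{1-q_{K-1}}$. By (11), $s_K=t\kappa_{K-1}(g_K+x)$ for some $x\in\ker P_{K-1}$. This kernel is determined before $g_K$ is drawn. The maps $(i,g)\mapsto\mathbf 1\{g+x_i>0\}$, with $x$ in the kernel, have VC dimension at most $2K+1$.

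Apply the VC inequality and the bounded differences inequality, conditionally on the past. Uniformly over such $x$,

$$\sum_ia_i\mathbf 1\{g_{K,i}+x_i>0\}=\sum_ia_iF(x_i)+o_e(\sqrt{dm}).$$

For our particular $x$, use (12), $|s_K|=O(\sqrt m)$ and the estimate of $\kappa_{K-1}$. They give $tx=B_{K-1}-b+D$, where

$$D=\sqrt d\sum_{k<K}\sqrt{q_{k+1}-q_k}\,e_k+o_e(\sqrt d).$$

By Taylor's formula,

$$\sum_ia_iF(x_i)=\sum_ia_iF\Big(\frac{B_{K-1,i}-b_i}{t}\Big)-\bar w_{K-1}\cdot D+O(|D|^2).$$

The first sum on the right is $m\mathsf E[a_1F(-b_1)]+o_e(\sqrt{dm})$ by Hoeffding's inequality. By (13), $\bar w_{K-1}\cdot D=\sqrt{dm}(S_\zeta(\mathbf q)+o_e(1))$. The remainder is $o_e(\sqrt{dm})$ because $d/m\to0$. This proves (10).

In case (U), we have $m=n$, $d=\ell$, $b=0$ and $\zeta=K_0K_1\xi_0'$. The output $\tilde\phi$ therefore satisfies

$$\hat{\mathcal C}_n(\tilde\phi)=\bar K-\big(S_{\xi_0'}(\mathbf q)+o_P(1)\big)\sqrt{K_0K_1\ell/n}. \tag{14}$$

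### 3.4 The Cost Reached in the Single-Index Case

We show that in case (S), one of the runs produces a rule $\tilde\phi$ with

$$\hat{\mathcal C}_n(\tilde\phi)-\hat{\mathcal C}_n(\phi^*)\le\lambda^2\Big[\tfrac12H\tau_*^2-S_{\xi_1'}(\mathbf q)\sqrt{v\tau_*}+\epsilon_J+o_P(1)\Big]. \tag{15}$$

Here $\epsilon_J$ denotes a quantity that tends to $0$ as $J\to\infty$, with the schedule fixed.

**The first step.** Least squares is affine equivariant, so we may compute in the standard coordinates. There $\mathsf{Cov}(U,Y)=0$ and $\mathsf{Cov}(Z,Y)=\mathsf E\eta'(Z)>0$. The sample covariance matrix of $X$, and the sample covariance of $X$ with $Y$, have errors of norm $O_P(\sqrt{\ell/n'})=o_P(\lambda)$.

Condition on the first $n'$ records. With probability tending to one, $p(X)=o(1)+(1+o(1))\hat Z$, where $\hat Z$ is a standard normal linear score and

$$\mathsf E[(Z-\hat Z)^2\mid\hat Z]\le o(\lambda^2)(1+\hat Z^2). \tag{16}$$

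This is the only property of Step 1 that we use. Let $\hat U\sim N(0,I_{\ell-1})$ be the part of $X$ orthogonal to $\hat Z$.

For large $J$, choose the run with $|\tau-\tau_*|\le1/J$ and with the threshold closest to $z^*$ on the $\hat Z$ scale. Then

$$b=(\hat z-\hat Z)/r,\qquad |\hat z-z^*|\le\lambda/J,\qquad r=\lambda\tau(1+o(1)).$$

Let $\phi^0:=\mathbf 1\{b<0\}$. Condition also on which records lie in the band. Their number is $m=2Jrf(z^*)n(1+o_P(1))$.

**Records in the band.** Let $\mathsf Q$ be the law under which their labels are drawn with probability $\eta(\hat Z)$ in place of $\eta(Z)$. Under $\mathsf Q$, Section 3.3 applies with $d=\ell-1$, and the limiting $b$ is uniform on $[-J,J]$.

Since $\int f_{1-q}^2=\xi_1'(q)$, we have $2J\zeta(q)\to K_0K_1\xi_1'(q)$ as $J\to\infty$. Hence

$$\sqrt{dm}\,S_\zeta(\mathbf q)\ge n\lambda^2\big(S_{\xi_1'}(\mathbf q)\sqrt{v\tau}-\epsilon_J-o(1)\big).$$

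On the band, $\mathsf E_{\mathsf Q}[a\mid b]=(K_0+K_1)\gamma\,(rb+z^*-\hat z)+O(\lambda^2)$. The function $F(-b)-\mathbf 1\{b<0\}$ is odd, and $2\int_0^\infty bF(-b)\,db=1/2$. It follows that

$$m\,\mathsf E_{\mathsf Q}\big[a(F(-b)-\mathbf 1\{b<0\})\big]\le n\lambda^2\big(\tfrac12H\tau^2+o(1)\big).$$

Combine these estimates with (10), and apply Hoeffding's inequality to $\sum a_i\phi^0(x_i)$. For every $\epsilon>0$,

$$\sum_{\rm band}a_i(\tilde\phi-\phi^0)(x_i)\le n\lambda^2\Big[\tfrac12H\tau^2-S_{\xi_1'}(\mathbf q)\sqrt{v\tau}+\epsilon_J+\epsilon\Big], \tag{17}$$

except on an event $A$ with $\mathsf Q(A)\le e^{-c\ell}$.

On the band, $\eta(\hat Z)$ is bounded away from $0$ and $1$. By (16), the relative entropy of the true law of the band records with respect to $\mathsf Q$ is at most $m\cdot o(\lambda^2)=o(\ell)$. The data processing inequality gives

$$\mathsf P(A)\le\frac{o(\ell)+\ln2}{c\ell}\to0 .$$

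So (17) also holds for the true labels, with probability tending to one.

**Records outside the band.** Write $s_K+b=c_0\mathbf 1+c_1b+(\sigma\cdot\hat U_i)_i$. This vector has length $\sqrt m$ and is orthogonal to $\mathbf 1$ and $b$. The sample second-moment matrix of $(1,b,\hat U)$ on the band is within $o_P(1)$ of ${\rm diag}(1,J^2/3,I)$ in operator norm. Therefore $c_0,c_1=o_P(1)$ and $|\sigma|=1+o_P(1)$.

At a record with $|b|>J$, the rules $\tilde\phi$ and $\phi^0$ can then differ only if $|\sigma\cdot\hat U|\ge|b|/2$. Those records with $i>n'$ are conditionally independent of $\tilde\phi$. The density of $b$ is at most $C\lambda$. By (16), the second moment of $\mathsf E[a\mid X]$ given $b$ is at most $C\lambda^2(1+b^2)$.

By Cauchy-Schwarz, their contribution to $\sum a_i(\tilde\phi-\phi^0)(x_i)$ has mean at most

$$Cn\lambda^2\int_{|b|>J}(1+|b|)e^{-cb^2}\,db=n\lambda^2\epsilon_J .$$

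Its standard deviation is $O(\sqrt{n\lambda})=o(n\lambda^2)$.

**The remaining terms.** We have $\phi^0=\phi_\theta$ with $|\theta|\le\lambda/J+o(\lambda)$. By (4) and Chebyshev's inequality,

$$\sum_{i>n'}a_i(\phi^0-\phi^*)(x_i)\le n\lambda^2(\epsilon_J+o_P(1)).$$

Finally, $\tilde\phi=\phi_\theta$ with $|\theta|=O_P(\lambda)$. Apply (4), and (6) with $n'$ in place of $n$:

$$\sum_{i\le n'}a_i(\tilde\phi-\phi^*)(x_i)=O_P\Big(n'\lambda^2+\sqrt{n'\lambda\ell\ln(1/\lambda)}+\ell\ln(1/\lambda)\Big)=o_P(n\lambda^2).$$

Adding the four contributions proves (15).

## 4 Convergence and Rate of Convergence

We now compute the global minimum. Write $\omega(\epsilon):=\sqrt{\epsilon\ln(3/\epsilon)}$. Let $\mathcal N_\epsilon$ be an $\epsilon$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\epsilon)^d$ points.

### 4.1 A Gaussian Maximum

We use the zero-temperature Crisanti-Sommers formula. It is due to Jagannath and Tobasco 2017 and Chen and Sen 2017, and rests on Talagrand 2006 and Chen 2013.

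> Let $\xi$ be a polynomial with non-negative coefficients and $\xi(0)=0$. Let $W$ be the centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\xi(\sigma\cdot\sigma')$. Then $d^{-1/2}\mathsf E\max W\to\inf_\psi\mathcal Q_\xi(\psi)$, where
> $$\mathcal Q_\xi(\psi):=\frac12\Big[\xi'(0)\psi(0)+\int_0^1\Big(\xi''\psi+\frac1\psi\Big)\Big],$$
> and $\psi$ ranges over the positive, non-increasing, concave functions on $[0,1]$.

By rotation invariance, the linear term of $\xi$ acts as the external field in those papers.

Now let $\xi$ be $\xi_0$ or $\xi_1$, and let $\xi^P$ be its Taylor polynomial of degree $P$. Take $\psi_*(q):=\xi''(q\vee q_*)^{-1/2}$. This function is non-increasing, and the decisive fact is that it is also concave.

For $\xi_1$, it is a multiple of $(1-q)^{3/4}$ on $[q_*,1]$. For $\xi_0$, it is a multiple of $q^{-1/2}(1-q^2)^{3/4}$ there, and

$$\frac{\psi_*''(q)}{\psi_*(q)}=\frac{3(1-2q^2)}{4q^2(1-q^2)^2}\le0\qquad\text{for } q>q_*=1/\sqrt2 .$$

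Substitution gives $\mathcal Q_\xi(\psi_*)=\mathcal E$. Testing with $\psi_*+\delta$ and letting $\delta\to0$, we get $\inf\mathcal Q_{\xi^P}\le\mathcal E$.

Conversely, put $\zeta:=(\xi^P)'$. For any schedule and any positive non-increasing $\psi$,

$$\mathcal Q_{\xi^P}(\psi)\ge\frac12\sum_{k<K}\Big[(\zeta(q_k)-\zeta(q_{k-1}))\psi(q_k)+\frac{q_{k+1}-q_k}{\psi(q_k)}\Big]\ge S_\zeta(\mathbf q).$$

By (8), it follows that $\inf\mathcal Q_{\xi^P}\to\mathcal E$ as $P\to\infty$.

The field $W$ with covariance $\xi$ is the sum of a field $W^P$ with covariance $\xi^P$ and an independent remainder. On $\mathcal N_\epsilon$, the remainder changes the expected maximum by at most $\sqrt{2d\ln(3/\epsilon)(\xi(1)-\xi^P(1))}$.

The increments of $W^P$ have variance at most $C|\sigma-\sigma'|$, uniformly in $P$. By Dudley's inequality, restricting $W^P$ to the net lowers its expected maximum by at most $C\sqrt d\,\omega(\epsilon)$. Letting $d\to\infty$ and then $P\to\infty$ gives

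$$\limsup_{d\to\infty}\Big|d^{-1/2}\mathsf E\max_{\mathcal N_\epsilon}W-\mathcal E\Big|\le C\omega(\epsilon). \tag{18}$$

### 4.2 From the Data to the Gaussian Maximum

Let $\chi_1,\dots,\chi_n$ be i.i.d., centered, uniformly bounded random functions on the sphere, and put $T:=\sum_i\chi_i$. Suppose $\mathsf E\chi_1(\sigma)^2\le Cm/n$, where $m\le n$ and $m/d\to\infty$. Suppose also that, for a constant $A\ge0$ and all $\sigma,\sigma'$,

$$\big|m^{-1}\mathsf{Var}[T(\sigma)-T(\sigma')]-2A\big(\xi(1)-\xi(\sigma\cdot\sigma')\big)\big|\le\delta . \tag{19}$$

We claim that

$$\Big|\frac{\max_{\mathcal N_\epsilon}T}{\sqrt{dm}}-\mathcal E\sqrt A\Big|\le C\sqrt A\,\omega(\epsilon)+\sqrt{\delta\ln(3/\epsilon)}+o_P(1). \tag{20}$$

We use Lindeberg's replacement method, as in Carmona and Hu 2006. Replace the maximum by $\beta^{-1}\ln\sum_\sigma e^{\beta T(\sigma)}$, with $\beta:=(d/m)^{1/3}$. For fixed $\epsilon$, the error is $O(d/\beta)$.

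Exchange the $\chi_i$, one at a time, for Gaussian functions with the same covariance. A term $\chi$ adds $\beta^{-1}\ln\langle e^{\beta\chi}\rangle$, where $\langle\cdot\rangle$ is an average over the net whose weights depend only on the other terms. For $0\le t\le1$,

$$\Big|\frac{d^3}{dt^3}\ln\langle e^{t\chi}\rangle\Big|\le8\frac{\langle|\chi|^3e^{t\chi}\rangle}{\langle e^{t\chi}\rangle}\le8\langle|\chi|^3e^{|\chi|}\rangle\langle e^{|\chi|}\rangle\le8\langle|\chi|^3e^{2|\chi|}\rangle .$$

The last expression has mean $O(m/n)$ for both the original and the Gaussian term. The Taylor terms of order one and two have equal means. So all the exchanges together change the expectation by $O(\beta^2m)$.

Both errors are $O(d^{2/3}m^{1/3})=o(\sqrt{dm})$. It remains to compare two centered Gaussian vectors of the same length $N$. If their increment variances differ by at most $\delta$, their expected maxima differ by at most $\sqrt{\delta\ln N}$ (Chatterjee 2005). With (18), this proves (20) for the expected maximum.

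The variance of the maximum is $O(m+\mathsf E\max T)=O(m)$ (Boucheron et al. 2013, Theorem 11.10). This proves (20).

If the normalized variances in (19) are only known to be at most $2A(\xi(1)-\xi(\sigma\cdot\sigma'))$, the Sudakov-Fernique inequality gives the upper bound in (20).

We also need to pass from a net to all rules. Consider rules indexed by a subset of a ball of radius $r\in[\lambda,2]$ in $\mathbb R^{\ell+1}$, with $\Delta\le C|\theta-\theta'|$. For fixed $\epsilon\le1$,

$$\mathsf E\sup_{|\theta-\theta'|\le\epsilon r}|G(\phi_\theta)-G(\phi_{\theta'})|\le C\omega(\epsilon)\sqrt{n\ell r}+o(n\lambda^2). \tag{21}$$

To see this, chain through nets of mesh $2^{-j}\epsilon r$, and stop when the mesh falls below $\lambda^2$. By Bernstein's inequality, level $j$ contributes at most

$$C\sqrt{n\,2^{-j}\epsilon r\,\ell\ln(3\cdot2^j/\epsilon)}+C\ell\ln(1/\lambda).$$

There are $O(\ln(1/\lambda))$ levels, and $\ell\ln^2(1/\lambda)=o(n\lambda^2)$. The final link contributes $o(n\lambda^2)$, by (6) with $t=C\lambda^2$. These remainders are uniform in $r$.

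### 4.3 The Regular Case

**Localization.** The VC inequality gives $\sup_\phi|\hat{\mathcal C}_n-\mathcal C|=o_P(1)$. By (1) and (3), with probability tending to one, every rule with $\hat{\mathcal C}_n(\phi)\le\hat{\mathcal C}_n(\phi^*)$ is a $\phi_\theta$ with $|\theta|\le1$.

Such a rule with $r/2<|\theta|\le r$ must have $|G(\phi_\theta)-G(\phi^*)|\ge cnr^2$. By (21) with $\epsilon=1$ and Markov's inequality, this has probability at most $C(\lambda/r)^{3/2}$. Summing over dyadic $r$, all such rules have $|\theta|\le R\lambda$, except with probability $CR^{-3/2}+o(1)$. Fix $R>\tau_*$.

**Misspecification affects few directions.** Fix $\delta>0$, and consider unit vectors $t$ whose intercept coordinate is zero. Call $t$ *exceptional* if

$$\big|\mathsf E[w(U)|t\cdot\tilde U|]-v\sqrt{2/\pi}\big|>\delta\qquad\text{or}\qquad|(\mathbf H-HI)t|>\delta .$$

For orthonormal $t_j$, the variables $|t_j\cdot\tilde U|$ are independent. By Bessel's inequality, at most $C/\delta^2$ of the $t_j$ satisfy the first condition.

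The entries of $\mathbf H-HI$ are zero, or inner products of $h$ with the orthogonal polynomials $U_j$, $U_jU_k$ and $U_j^2-1$. Its Frobenius norm is therefore bounded, and at most $C/\delta^2$ of the $t_j$ satisfy the second condition.

Take a maximal orthonormal family of exceptional vectors. Let $\mathcal T$ be the orthogonal complement of this family and of the intercept direction. Then $\mathcal T$ contains no exceptional vector, and its codimension is bounded.

**The minimum on each sphere.** Write $\theta=\lambda(\vartheta+\tau\sigma)$, where $\vartheta\in\mathcal T^\perp$, $\tau\ge0$, and $\sigma$ is a unit vector in $\mathcal T$. For $|\vartheta|,\tau\le R$, (4) gives

$$\mathcal C(\phi_\theta)-\mathcal C(\phi^*)=\lambda^2\big[\tfrac12\vartheta^\top\mathbf H\vartheta+\tfrac12H\tau^2+O(\delta R^2)+o(1)\big]. \tag{22}$$

Fix $(\vartheta,\tau)$, and put $T(\sigma):=G(\phi^*)-G(\phi_\theta)$. Observe that

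$$\sqrt{2/\pi}\,|\sigma-\sigma'|=2\big(\xi_1(1)-\xi_1(\sigma\cdot\sigma')\big).$$

By (5), condition (19) holds with $\xi=\xi_1$, $m=n\lambda$, $A=v\tau$, and error $2R\delta+o(1)$. Here $d=\dim\mathcal T\sim\ell$, so $\sqrt{dm}\sim n\lambda^2$.

The pair $(\vartheta,\tau)$ ranges over a bounded set of bounded dimension. Apply (20) on a finite $\epsilon$-grid of such pairs, and use (21) between the points of the grid and of the net. Adding (22), we obtain

$$\min_\sigma\hat{\mathcal C}_n(\phi_\theta)-\hat{\mathcal C}_n(\phi^*)=\lambda^2\Big[\tfrac12\vartheta^\top\mathbf H\vartheta+\tfrac12H\tau^2-\mathcal E_1\sqrt{v\tau}+{\rm err}\Big]. \tag{23}$$

The error is uniform over $|\vartheta|,\tau\le R$. It tends to zero in probability when $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$.

By (9) and $\mathbf H\succeq cI$, the main term in the bracket has minimum $-3\Gamma$. It is near that minimum only when $\vartheta$ is near $0$ and $\tau$ is near $\tau_*$. At such points, (22) is near $\Gamma\lambda^2$. Finally, let $R\to\infty$.

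### 4.4 The Uninformative Case

In standard coordinates, write the rules as $\mathbf 1\{\sigma\cdot X>b\}$, with $|\sigma|=1$ and $b\in[-\infty,\infty]$. Take two rules with the same $b$ and with $\sigma\cdot\sigma'=q$. The derivative of a bivariate normal orthant probability in the correlation is the density at the corner. Hence

$$\Delta=2\int_q^1\frac{e^{-b^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt\le2\big(\xi_0(1)-\xi_0(q)\big),$$

with equality at $b=0$.

Apply (20) to $T=-G$, with $m=n$, $d=\ell$ and $A=K_0K_1$. It gives both bounds at $b=0$, and the upper bound at every other $b$. Index the rules by $(\sigma,F(b))$, and use (21) with $r=2$ and a finite grid of values of $F(b)$. This gives

$$\max_\phi\,[-G(\phi)]=(\mathcal E_0+o_P(1))\sqrt{K_0K_1n\ell}.$$

The same argument applies with $a\equiv-1$ and $A=1$. In that case $-G/n$ is the deviation of the empirical measure $\mathsf P_n$ from $\mathsf P$.

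We have proved the following two theorems. The second combines the first with (8), (9), (14) and (15).

**Theorem 1.** *Let the features be Gaussian, let $K_0,K_1$ be fixed, and let $\ell\to\infty$ with $n/\ell\to\infty$. Let $\Gamma$, $\tau_*$ and $\mathcal E_0$ be as in (2) and (7).*

*(i) In case (R),*

$$\hat{\mathcal C}_n(\phi_n^*)-\mathcal C(\phi^*)=\big[\hat{\mathcal C}_n(\phi^*)-\mathcal C(\phi^*)\big]-(3\Gamma+o_P(1))(\ell/n)^{2/3}.$$

*The bracket is a centered i.i.d. average, and is $O_P(n^{-1/2})$.*

*(ii) In case (R), let $\tilde\phi$ be $\phi_n^*$, or any rule whose training cost is within $o_P((\ell/n)^{2/3})$ of the minimum. Then*

$$\mathcal C(\tilde\phi)-\mathcal C(\phi^*)=(\Gamma+o_P(1))(\ell/n)^{2/3}.$$

*With probability tending to one, $\tilde\phi=\phi_\theta$, where $|\theta|=(\tau_*+o_P(1))(\ell/n)^{1/3}$.*

*(iii) In case (U), $\hat{\mathcal C}_n(\phi_n^*)=\bar K-(\mathcal E_0+o_P(1))\sqrt{K_0K_1\ell/n}$.*

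*(iv) Over all half-spaces $D\subset\mathbb R^\ell$, $\ \sup_D|\mathsf P_n(D)-\mathsf P(D)|=(\mathcal E_0+o_P(1))\sqrt{\ell/n}$.*

**Theorem 2.** *In the setting of Theorem 1, assume (S) or (U), and fix $\epsilon>0$. There are a schedule and an integer $J$, depending only on $\epsilon$, the costs and the function $\eta$, with the following property. The algorithm of Section 3.2 uses $O(n\ell^2+n^{4/3}\ell)$ operations and, with probability tending to one, returns a linear rule $\tilde\phi$ with*

$$\hat{\mathcal C}_n(\tilde\phi)\le\min_\phi\hat{\mathcal C}_n(\phi)+\begin{cases}\epsilon\,(\ell/n)^{2/3}&\text{in case (S)},\\ \epsilon\,(\ell/n)^{1/2}&\text{in case (U)}.\end{cases}$$

In other words, the algorithm captures any prescribed fraction, short of all, of the amount by which the global minimum lies below the training cost of a best population rule.

## 5 A Numerical Illustration

Take the urinary tract infection costs used by Sanabria and Yao 2019, which give $K_0=\$16$ and $K_1=\$602.24$. For illustration, assume Gaussian features and a logistic risk whose log-odds have unit standard deviation. Assume also that the best rule treats 10% of patients.

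Then $\gamma\approx0.0252$, $f(z^*)\approx0.1755$ and $\Gamma\approx\$41$. With $\ell=100$ and $n=850{,}000$, the leading terms of Theorem 1 are as follows.

| Quantity, per patient | Formula | Value |
|---|---|---|
| Training saving of $\phi_n^*$ over $\phi^*$ | $3\Gamma(\ell/n)^{2/3}$ | \$0.30 |
| True excess cost of $\phi_n^*$ | $\Gamma(\ell/n)^{2/3}$ | \$0.10 |
| Systematic part of true minus training cost | $4\Gamma(\ell/n)^{2/3}$ | \$0.40 |

The last row is the analogue of Akaike's correction for the mis-classification cost. The ratio of three to one also appears in one dimension (Janson 2013); the constant $\Gamma$ is the new information. These figures evaluate asymptotic formulas, and we have not bounded their error at this sample size.

## 6 Concluding Remarks

In the regular Gaussian model, the gap between the minimized training cost and the optimal cost consists of sampling noise and an explicit bias. The bias dominates once $\ell\gg n^{1/4}$. In the single-index and uninformative cases, non-convexity does not prevent reaching the global minimum to leading order. A fixed number of gradient steps per run suffices, when the smoothing is reduced on the right schedule.

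Theorem 1(ii) also gives the price of this success. Near the best rule, every three dollars that global optimization removes from the training cost add one dollar to the true cost.

Three extensions remain open. The first is to non-Gaussian features, especially the indicators found in health records. The second is an algorithm for the whole regular case, since Theorem 2 does not cover general misspecification. The third is the regime in which infections become rarer, and $K_1/K_0$ grows, with $n$.
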